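\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rx}{{\rm x}}
\newcommand{\rz}{{\rm z}}
\newcommand{\ra}{{\rm a}}
\newcommand{\rb}{{\rm b}}
\newcommand{\ts}{\tilde s}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title{The Exact Price of Self-Averaging in Expectation Propagation for Log-Concave Models with Invariant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-averaging expectation propagation (EP) replaces the matrix inversions of EP by scalar equations. We compute what this costs and prove that no estimator using sublinearly many matrix--vector products pays less. We consider correctly specified generalized linear models with $K$ unknowns, proportionally many observations, a bounded bi-invariant measurement matrix and Gaussian noise ahead of the output channel. The prior is strongly log-concave, the likelihood is log-concave, both have bounded curvature, and mild non-degeneracy conditions hold. The total, unnormalized squared distance between self-averaging EP and the true posterior mean is then $\mathcal E+o(1)$. Here $\mathcal E$ is bounded and is given explicitly by the output of the method and the singular values of the matrix. Every estimator that accesses the matrix through $T$ adaptive products has total mean square error at least ${\rm mmse}+\E\,\mathcal E-CT/K-o(1)$, whatever its computing power. Self-averaging EP meets this bound with $O(\log K)$ products, and a correction that needs one matrix inversion reduces its excess error to $o(1)$.
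\end{abstract}

\section{Introduction}
Gaussian expectation propagation (EP) \cite{Minka,Adatap} fits a multivariate Gaussian to a posterior by matching a mean and a variance at every site. Matching the variances requires the diagonal of an inverse matrix, and in large systems this step dominates the cost.

\c{C}akmak, Opper, Fleury and Winther \cite{SAEP} proposed to remove the step by free probability. They write a log-determinant as a free-convolution expression plus a remainder $\epsilon$ and argue heuristically that the derivatives $\partial\epsilon/\partial\Lambda_{ii}$ with respect to the site precisions can be dropped. The resulting method, self-averaging EP, has scalar cavity variances. Apart from the singular values, it needs only products with the measurement matrix. Equations of the same form underlie expectation consistent inference \cite{EC} and orthogonal and vector approximate message passing (AMP) \cite{OAMP,VAMP,Takeuchi,GVAMP}. Under a freeness hypothesis, the dropped terms were later shown to vanish in mean square \cite{CO}.

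With $K$ unknowns and proportionally many observations, the total squared error is of order $K$, and the guarantees we know of resolve it up to $o(K)$. For invariant matrices, the self-averaging equations describe the posterior mean to this accuracy under a high-temperature condition \cite{LFSW,FLS}. For iid Gaussian matrices, AMP is optimal to this accuracy among first-order methods with a bounded number of iterations \cite{CMW,MW}. Limits of individual posterior marginals are studied in \cite{SS}. Finer results on EP concern the large-data limit \cite{DB} or are perturbative \cite{OPW}. At resolution $o(K)$, however, one cannot see the difference that the matrix inversion makes. Two questions therefore remain. How much is lost by giving up the inversion? Could a better inversion-free method recover the loss?

We answer both questions at resolution $o(1)$ for the log-concave models of Assumption~\ref{as}. No high-temperature condition is imposed.
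\begin{itemize}
\item Up to a vector of vanishing Euclidean norm, the posterior mean minus the self-averaging estimate is an explicit linear image of the terms dropped in \cite{SAEP}. Its squared length has a closed form $\mathcal E$ (Theorem~\ref{price}).
\item No estimator that uses $o(K)$ matrix--vector products recovers a positive fraction of this loss. Any such estimator that does as well as self-averaging EP coincides with it up to $o(1)$ (Theorem~\ref{opt}).
\end{itemize}
In this setting, the best achievable risk is thus reached after $O(\log K)$ products and does not improve until the number of products is linear in $K$.

Several tools are borrowed. We work at a prescribed mean as in Plefka's expansion \cite{Plefka} and integrate by parts on the orthogonal group as in \cite{PV}. Uniform bounds come from Gaussian smoothing in the PAC-Bayesian manner \cite{Catoni}. The dependence of the fixed point on the matrix is handled by a Kac--Rice change of variables, cf.\ \cite{FMM}. The lower bound uses the conditioning of Haar matrices from \cite{VAMP,Takeuchi}. Its closest relatives are the query lower bounds for eigenvectors \cite{SER} and for the diagonal of a matrix \cite{Amsel}.

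Section~II describes the model and the class of estimators. Section~III recalls self-averaging EP. Section~IV states the results and Section~V gives examples. Section~VI discusses their scope. All proofs are in the Appendix.

\subsubsection*{Notations}
The transpose is $(\cdot)^\dagger$ and $\circ$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_\infty$ for the largest absolute entry. The $n=K+N$ coordinates of $s=(x,z)$ form two blocks $I_\rx,I_\rz$ of sizes $n_\rx=K$, $n_\rz=N$, with projections $P_\rx,P_\rz$. For $\ra\in\{\rx,\rz\}$ we put $\langle u\rangle_\ra=n_\ra^{-1}\sum_{i\in I_\ra}u_i$ and $\Tr_\ra X=n_\ra^{-1}\tr(P_\ra X)$. A pair $\lambda=(\lambda_\rx,\lambda_\rz)$ is identified with the matrix $\lambda_\rx P_\rx+\lambda_\rz P_\rz$. LED stands for limiting eigenvalue distribution. Positive constants $c,C$ depend on the model but not on $K$.

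\section{The System Model and the Access to Its Matrix}
\subsection{The Observation Model}
The entries of $x\in\RR^K$ are iid with pdf $f(x)$. For a fixed $\tau>0$ and an independent $N\times K$ matrix $H$, we draw $z\sim\mathcal N(Hx,\tau I)$ and then, independently for each $j$, an observation $y_j$ from $f(y|z_j)$. This is the model $f_\tau$ of \cite[Sec.~II]{SAEP}. Its posterior is
\begin{equation}
f(s|y,H)\propto e^{-\frac12s^\dagger Js}\prod_{i=1}^nf_i(s_i),\qquad
J\triangleq\frac1\tau\begin{pmatrix}H^\dagger H&-H^\dagger\\-H&I\end{pmatrix},\label{post}
\end{equation}
where $f_i$ is the prior on $I_\rx$ and the likelihood on $I_\rz$. We denote the posterior mean by $m=(m_\rx,m_\rz)$ and put ${\rm mmse}\triangleq\E\|m_\rx-x\|^2$. This quantity is of order $K$.

\begin{assumption}\label{as}
The following conditions hold as $K\to\infty$.
\begin{itemize}
\item[(i)] $N/K\to\alpha\in(0,\infty)$ and $H=O_\rz^\dagger H_0O_\rx$. Here $O_\rx,O_\rz$ are independent and Haar distributed on ${\rm SO}(K)$ and ${\rm SO}(N)$, and $H_0$ is deterministic with bounded norm. The LED of $H^\dagger H$ exists and is not the point mass at zero.
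\item[(ii)] The prior has mean zero, and $-\ln f$ is $C^2$ with second derivative in $[c_0,C_0]$, where $c_0>0$.
\item[(iii)] $f(y|z)$ is a positive, jointly continuous pdf with respect to a fixed measure on a closed subset of $\RR$, and the law it defines depends on $z$. The function $-\ln f(y|\cdot)$ is $C^2$ with second derivative in $[0,C_0]$.
\item[(iv)] The prior is not Gaussian, or the LED of $HH^\dagger$ is not a point mass.
\end{itemize}
\end{assumption}
Bi-invariant matrices with random singular values, such as iid Gaussian matrices, are covered conditionally on $H_0$. Condition (iv) excludes the combination of a Gaussian prior with asymptotically orthogonal rows.

\subsection{Estimators Based on Matrix--Vector Products}
A \emph{$T$-product estimator} $\hat x$ knows $y$, $H_0$, $\tau$, the prior and the likelihood. It may request at most $T$ products $Hu$ or $H^\dagger u$, which are answered exactly. Each request may depend on the earlier answers and on private randomness. There is no limit on other computation. AMP, Krylov methods, Langevin samplers and randomized diagonal estimators all access $H$ in this way.

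\section{Self-Averaging Expectation Propagation}
\subsection{The Fixed-Point Equations}
For $i\in I_\ra$ let $\eta_i$, $\chi_i$ and $\kappa_i$ be the mean, variance and third cumulant of the tilted pdf
\[
\tilde q_i(t)\propto f_i(t)\exp\left(\rho_it-\tfrac12v_\ra t^2\right).
\]
For the model \eqref{post}, and with the empirical spectrum in place of the limiting one, the equations of self-averaging EP \cite[Sec.~V]{SAEP} read
\begin{subequations}\label{fix}
\begin{align}
\rho&=(v-J)\eta,\label{fix1}\\
\langle\chi\rangle_\ra&=\frac1{\lambda_\ra+v_\ra}=g_\ra(\lambda)\triangleq\Tr_\ra(\lambda+J)^{-1},\qquad\ra\in\{\rx,\rz\}.\label{fix2}
\end{align}
\end{subequations}
The functions $g_\ra$ depend on $H$ only through its singular values. Under Assumption~\ref{as} there is exactly one solution with $\lambda_\rx>0$ and $\lambda_\rz\ge0$, see Lemma~\ref{map}. The quantities in the main text refer to this solution.

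\subsection{The Neglected Term}
The site precisions and the covariance of the Gaussian approximation are
\begin{equation}
\Lambda_i\triangleq\chi_i^{-1}-v_\ra\quad(i\in I_\ra),\qquad\Lambda\triangleq\diag(\Lambda_i),\qquad\Sigma\triangleq(\Lambda+J)^{-1}.\label{Sig}
\end{equation}
EP requires $\Sigma_{ii}=\chi_i$ for every $i$. Self-averaging EP leaves a mismatch $d_i$, which plays the role of $\partial\epsilon/\partial\Lambda_{ii}$ in \cite{SAEP}. We use it to define a correction $r$ to the mean:
\begin{equation}
d_i\triangleq\Sigma_{ii}-\chi_i,\qquad\gamma_i\triangleq\frac{\kappa_i}{2\chi_i^3},\qquad r\triangleq\Sigma(\gamma\circ d).\label{defr}
\end{equation}

\section{Random Matrix Quantities and Asymptotic Results}
\subsection{The Susceptibility Matrix}
Let $G=(\lambda+J)^{-1}$. We introduce four $2\times2$ matrices indexed by the blocks:
\[
\mathsf M_{\ra\rb}\triangleq\Tr_\ra(GP_\rb G),\quad
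\mathsf R\triangleq\diag(g_\ra^{-2})-\mathsf M^{-1},\quad
\mathsf A\triangleq\diag(\langle\chi^2\rangle_\ra),\quad
\mathsf X\triangleq(I-\mathsf{RA})^{-1}\mathsf R.
\]
The matrix $\mathsf R$ is the two-block form of the derivative of the R-transform. The matrix $I-\mathsf{RA}$ expresses de Almeida--Thouless (AT) stability, and its inverse is bounded under Assumption~\ref{as}. The price of self-averaging is
\begin{equation}
\mathcal E\triangleq\frac12\sum_{\ra\in\{\rx,\rz\}}\langle\kappa^2\rangle_\ra\,\mathsf X_{\ra\ra}\left[(I-\mathsf{RA})^{-1}\right]_{\ra\rx}.\label{defE}
\end{equation}
Evaluating it requires no large inversion.

\subsection{The Asymptotic Results}
\begin{theorem}\label{price}
Under Assumption~\ref{as}, as $K\to\infty$,
\[
\E\|m-\eta-r\|^2\to0\qquad\text{and}\qquad\E\left|\,\|m_\rx-\eta_\rx\|^2-\mathcal E\,\right|\to0.
\]
In particular, $\eta_\rx$ has mean square error ${\rm mmse}+\E\,\mathcal E+o(1)$, and $\eta_\rx+r_\rx$ has mean square error ${\rm mmse}+o(1)$.
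\end{theorem}

\begin{theorem}\label{opt}
Under Assumption~\ref{as} there are $C<\infty$ and $\epsilon_K\to0$ such that, for every $T$ and every $T$-product estimator $\hat x$,
\begin{equation}
\E\|\hat x-x\|^2\ge{\rm mmse}+\E\,\mathcal E+\frac12\E\|\hat x-\eta_\rx\|^2-\frac{CT}K-\epsilon_K.\label{lower}
\end{equation}
The estimate $\eta_\rx$ can be computed to mean square accuracy $o(1)$ with $O(\log K)$ products.
\end{theorem}

\begin{proposition}\label{pos}
Under Assumption~\ref{as}, $0\le\mathcal E\le C$. Moreover, $\liminf\E\,\mathcal E>0$ in each of the following cases.
\begin{itemize}
\item[(a)] The prior is not Gaussian, and the LED of $H^\dagger H$ is not a point mass.
\item[(b)] For a set of $y$ of positive measure $\ln f(y|\cdot)$ is not a polynomial of degree at most two, and the LED of $HH^\dagger$ is not a point mass.
\end{itemize}
\end{proposition}
\noindent\emph{Proofs:} See Appendix~E.

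In these two cases an excess error of $o(1)$ requires $\Omega(K)$ products. This order is sharp, because $K$ products reveal $H$.

The mechanism is as follows. The entries of $d$ are in general of size $K^{-1/2}$, which is larger than the heuristic estimate $K^{-1}$ of \cite{SAEP}. They vanish individually, but $\|d\|$ does not. One product, however it is chosen, reveals only $O(1/K)$ of the total variance of $d$. Most of the work lies in showing that $d$ is the only thing that self-averaging EP misses.

\section{Examples}
\subsubsection*{Linear observations}
Let $f(y|z)=\mathcal N(y|z,\tau')$. Then $\kappa_i=0$ on $I_\rz$ and $\lambda_\rz=1/\tau'$. Equation \eqref{fix2} gives $v_\rx={\rm R}(-\langle\chi\rangle_\rx)$, where ${\rm R}$ is the R-transform of the empirical spectrum of $H^\dagger H/(\tau+\tau')$. Write ${\rm R}'={\rm R}'(-\langle\chi\rangle_\rx)$. Comparison with \eqref{resp} below shows that $\mathsf X_{\rx\rx}={\rm R}'/(1-\langle\chi^2\rangle_\rx{\rm R}')$. Hence
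\[
\mathcal E=\frac{\langle\kappa^2\rangle_\rx\,{\rm R}'}{2\left(1-\langle\chi^2\rangle_\rx{\rm R}'\right)^2}.
\]
The expression in parentheses is the one whose zero defines the AT line in the appendix of \cite{SAEP}.

\subsubsection*{Noisy one-bit observations}
Let $y$ be the sign of $Hx$ plus white Gaussian noise. Assigning half of the noise variance to $\tau$ leaves a probit likelihood, which satisfies (iii). For iid Gaussian $H$ the price is positive even with a Gaussian prior, by Proposition~\ref{pos}(b). For a Haar matrix with orthonormal rows and $\alpha<1$, it is positive for every non-Gaussian prior satisfying (ii), by Proposition~\ref{pos}(a).

\section{Summary and Outlook}
Under Assumption~\ref{as}, giving up the matrix inversion costs the explicit amount \eqref{defE}, and $o(K)$ matrix--vector products cannot reduce this cost. The cost is bounded while ${\rm mmse}$ grows linearly, so the result strongly supports the proposal of \cite{SAEP} in this setting.

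The lower bound concerns access through products. It says nothing about algorithms that read all entries of $H$, for instance to compute column norms. The proofs use log-concavity, $\tau>0$ and Haar singular vectors. They do not cover the spike-and-slab prior, the noiseless sign channel or the permuted cosine transform simulated in \cite{SAEP}. It would be interesting to know whether \eqref{defE} persists there, and to find the optimal risk when $T$ is a fixed fraction of $K$.

\appendix
\subsection{Preliminaries}
Throughout, $K$ is large. There is $\ell>0$ with $J+c_0P_\rx\succeq\ell I$. We add $c_0P_\rx-\ell I$ to $J$ and subtract the corresponding quadratic terms from $U_i\triangleq-\ln f_i$. This shifts $v,\lambda,\Lambda$ by constants. It changes neither the posterior nor $\tilde q_i,\rho,G,\Sigma,r,\mathcal E$. Unless stated otherwise we use the shifted quantities, so that for a constant $L$
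\begin{equation}
\ell\le U_i''\le L,\qquad J=O^\dagger DO,\qquad0\preceq D\preceq LI,\qquad O=\diag(O_\rx,O_\rz),\label{shift}
\end{equation}
with $D$ deterministic. In Appendices A--C the $U_i$ are arbitrary deterministic potentials satisfying \eqref{shift}, and all bounds are uniform in them.

We use two standard facts.
\begin{itemize}
\item[(F1)] Let a pdf $e^{-V}$ satisfy $\ell I\preceq A_1\preceq\nabla^2V\preceq A_2$ with constant matrices $A_1,A_2$. Its covariance lies between $A_2^{-1}$ and $A_1^{-1}$. It satisfies $\Var F\le\ell^{-1}\E\|\nabla F\|^2$, and $1$-Lipschitz functions are sub-Gaussian with variance proxy $1/\ell$. These are the Cram\'er--Rao, Brascamp--Lieb and Bakry--\'Emery inequalities \cite{BGL}.
\item[(F2)] Under the uniform measure on a sphere of dimension at least $cK$, or on a product of two groups ${\rm SO}(k)$ with $k\ge cK$, we have $\Var F\le(C/K)\E\|\nabla F\|^2$. Moreover, $1$-Lipschitz functions are sub-Gaussian with variance proxy $C/K$ \cite[Ch.~5]{Meckes}.
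\end{itemize}
Lipschitz bounds in a matrix argument refer to the Frobenius norm. For a function of $J$ we have $\|\nabla_OF\|\le2L\|\nabla_JF\|_F$.

The inequality in the next lemma follows the argument of \cite{CFM}.

\begin{lemma}\label{stein}
Let $\nu\propto e^{-V}$ on $\RR$, with $c\le\ell'\le V''\le C$ and $|V'(0)|\le C$. Let $\psi\in C^1$ satisfy $|\psi'(t)|\le1+|t|$. Then $V'\varphi-\varphi'=\psi-\nu(\psi)$ has a solution with bounded Lipschitz constant, and
\[
\Var_\nu\psi\le\frac{\nu(\psi')^2}{\ell'}+\frac{\Var_\nu\psi'}{2\ell'}.
\]
\end{lemma}
\begin{proof}
For $\nu(k)=0$ put $Sk(t)=e^{V(t)}\int_t^\infty ke^{-V}=-e^{V(t)}\int_{-\infty}^tke^{-V}$. Use the integral that leads away from the mode of $\nu$. Strong convexity then shows that $|k|\le(1+|t|)^p$ implies $|Sk|\le C(1+|t|)^{p-1}$ for $p=1,2$. So $\varphi=S(\psi-\nu(\psi))$ grows at most linearly. Differentiating its equation gives $\varphi'=S(\psi'-V''\varphi)$, which is bounded.

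Integration by parts gives both $\Var\psi=\nu(\psi'\varphi)$ and $\Var\psi=\nu(\varphi'^2)+\nu(V''\varphi^2)$. By (F1),
\[
\Var\psi\le2\nu(\psi'\varphi)-2\ell'\Var\varphi-\ell'\nu(\varphi)^2.
\]
Maximize separately over the mean and the centered part of $\varphi$.
\end{proof}

We now parametrize $\tilde q_i$ by its mean $\mu_i$ and by $v\in[-\ell/2,2L]$, and put $\hat\theta_i(\mu_i,v)=\rho_i-v\mu_i$. Differentiation within the exponential family gives
\[
\partial_\mu\hat\theta_i=\Lambda_i\in[\ell,L],\qquad
\partial_\mu^2\hat\theta_i=-2\gamma_i,\qquad
\partial_v\hat\theta_i=\tfrac12\partial_\mu\chi_i=\beta_i,\qquad
\partial_v\chi_i=-w_i,
\]
where $\beta_i=\kappa_i/(2\chi_i)$ and $w_i=\frac12\{\Var[(t-\mu_i)^2]-\kappa_i^2/\chi_i\}\ge0$. All further derivatives are polynomials in central moments and $1/\chi_i$, and are therefore bounded. Lemma~\ref{stein} for quadratic $\psi$ states that for all real $a,b$
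\[
\chi_i(a+b\beta_i)^2+\tfrac12b^2w_i\le\frac{a^2+b^2\chi_i/2}{v+\ell}.
\]
Setting $a=0$, and then taking the determinant of this inequality, we obtain
\begin{equation}
w_i\le\frac{\chi_i}{v+\ell},\qquad2\beta_i^2\le(\Lambda_i-\ell)\left(\frac{\chi_i}{v+\ell}-w_i\right).\label{cfm}
\end{equation}

\begin{lemma}\label{map}
For every vector $\mu\in\RR^n$ of tilted means, \eqref{fix2} has exactly one solution $(\lambda,v)$ with $\lambda>0$, and $\lambda\in[\ell,L]^2$. If $(\bar\lambda,\bar v)$ with $\bar\lambda\in[\ell,L]^2$ solves \eqref{fix2} up to $\varepsilon\le c$, it lies within $C\varepsilon$ of this solution. The map $\vartheta_i(\mu)\triangleq\hat\theta_i(\mu_i,v_\ra(\mu))$, $i\in I_\ra$, has the following properties.
\begin{itemize}
\item[(a)] $\nabla\vartheta=\Lambda-B\mathsf CB^\dagger\succeq\ell I$, where $B$ has the two columns $P_\ra\beta/\sqrt K$ and $\mathsf C$ is symmetric and bounded.
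\item[(b)] For $p=1,2,3$, the tensor $\nabla^p\vartheta$ is within Frobenius distance $C$ of the diagonal tensor with entries $\partial_\mu^p\hat\theta_i$.
\item[(c)] $\|\nabla^2\vartheta[u,u]\|\le C\|u\|\,\|u\|_\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $v_\ra(\lambda)=1/g_\ra(\lambda)-\lambda_\ra\in[0,L]$. Then ${\rm d}g=-\mathsf M\,{\rm d}\lambda$ and ${\rm d}v=-\mathsf R\,{\rm d}g$. We order $2\times2$ matrices using the inner product $\sum_\ra n_\ra u_\ra u_\ra'$. The matrix $\mathsf M$ is then self-adjoint with quadratic form $\tr(uGuG)$, so it is uniformly positive definite for bounded $\lambda$. Its entries are non-negative, and $\mathsf M\lambda\le g$ because $G\lambda G\preceq G$. Schur's test gives $\mathsf M\preceq\diag(g_\ra/\lambda_\ra)$, that is, $\mathsf R\preceq\diag(v_\ra/g_\ra)$. Hence, for diagonal $\mathsf W$,
\begin{equation}
0\le\mathsf W_{\ra\ra}\le\frac{g_\ra}{v_\ra+\ell}\quad\Longrightarrow\quad\text{the eigenvalues of $\mathsf{RW}$ are real and at most }\frac L{L+\ell}.\label{AT}
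\end{equation}
At a solution of \eqref{fix2} this applies to $\mathsf A$ by (F1), and to $\mathsf W=\diag(\langle w\rangle_\ra)$ by \eqref{cfm}. We keep the latter choice of $\mathsf W$.

Equation \eqref{fix2} says that $\lambda=\Phi(\lambda)$, where $\Phi_\ra=1/\langle\chi\rangle_\ra-v_\ra\in[\ell,L]$ is evaluated at $v=v(\lambda)$. At a fixed point,
\[
I-\Phi'=\diag(g_\ra^{-2})(I-\mathsf{WR})\mathsf M,
\]
whose determinant is at least $c$. Every fixed point thus has index one. Since ${\rm id}-\Phi$ has degree one on $[\ell/2,2L]^2$, there is exactly one. At an $\varepsilon$-approximate solution the determinant bound holds up to $O(\varepsilon)$. As $\Phi''$ is bounded, the inverse function theorem gives a fixed point within $C\varepsilon$.

For a direction $u$ put $\delta_\ra=2\langle\beta\circ u\rangle_\ra$. Differentiating \eqref{fix2} gives $\partial_uv=-\mathsf Y\delta$ with $\mathsf Y=(I-\mathsf{RW})^{-1}\mathsf R$. This proves the form of $\nabla\vartheta$. The matrix $\mathsf Y$ is increasing in $\mathsf R$, since ${\rm d}\mathsf Y=(I-\mathsf{RW})^{-1}{\rm d}\mathsf R\,(I-\mathsf{WR})^{-1}$. Therefore
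\[
u^\dagger(\nabla\vartheta)u\ge\sum_i\Lambda_iu_i^2-\sum_\ra\frac{n_\ra v_\ra\delta_\ra^2}{2(g_\ra-v_\ra\langle w\rangle_\ra)}.
\]
By \eqref{cfm} and Cauchy--Schwarz,
\[
\tfrac12n_\ra\delta_\ra^2\le\left(\frac{g_\ra}{v_\ra+\ell}-\langle w\rangle_\ra\right)\sum_{i\in I_\ra}(\Lambda_i-\ell)u_i^2,
\]
which proves (a).

Finally, $\mu$ enters $\Phi$ only through block averages. So a derivative of $v(\mu)$ of order at most three involving $k$ distinct coordinates is $O(K^{-k})$. An entry of the difference in (b) with $k$ distinct indices is therefore $O(K^{-\max(k-1,1)})$. Summing these bounds gives (b) and (c).
\end{proof}

Equations \eqref{fix} are thus equivalent to
\begin{equation}
J\eta+\vartheta(\eta)=0.\label{tap}
\end{equation}
(A solution with unshifted $\lambda_\rx>0$, $\lambda_\rz\ge0$ has $\lambda_\rx\ge c_0$ by (F1), so its shifted $\lambda$ is positive.) By Lemma~\ref{map}(a), the left side of \eqref{tap} is the gradient of a strongly convex function with bounded Hessian. The solution is unique, and gradient descent converges to it at a geometric rate independent of $K$.

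\subsection{The Posterior with a Prescribed Mean}
Fix a deterministic $\mu$ and write $\ts=s-\mu$. Let $\theta=\theta(\mu,J)$ be the unique vector for which
\[
\pi_{\mu,J}(s)\propto\exp\Big(-\tfrac12\ts^\dagger J\ts+\theta^\dagger\ts-\sum_iU_i(s_i)\Big)
\]
has mean $\mu$. We write $\Et$ for expectation under this pdf, $\Gamma$ for its covariance, and $\E$ for expectation over Haar distributed $O$. Integration by parts gives $\theta_i=\Et U_i'(s_i)$. The posterior \eqref{post} is $\pi_{m,J}$, where
\begin{equation}
Jm+\theta(m,J)=0.\label{true}
\end{equation}
In view of \eqref{tap}, we must study $\Delta(\mu)\triangleq\theta(\mu,J)-\vartheta(\mu)$. In Appendices B and C, the quantities \eqref{Sig}--\eqref{defE} are evaluated at $(\mu,v(\mu))$, and all bounds are uniform in $\mu$.

\begin{lemma}\label{reg}
Let $0\preceq J\preceq LI$. Then
\[
\ell I\preceq\nabla\theta=\Gamma^{-1}-J\preceq LI,\qquad\nabla_J\theta_i=-\tfrac12\Gamma(\nabla^2\theta_i)\Gamma.
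\]
The tensors $\nabla\theta$, $\nabla^2\theta$ and $\nabla_J\theta$ are $C$-Lipschitz in $\mu$ in Frobenius norm, and $\theta$ is $C$-Lipschitz in $J$. If $F$ is $1$-Lipschitz, then $\Et F$ is $C$-Lipschitz in $(\mu,J)$ and $\|\Cov(F,\ts\ts^\dagger)\|_F\le C$.
\end{lemma}
\begin{proof}
By (F1), $\Var(\ts^\dagger X\ts)\le C\|X\|_F^2$. This gives the last claim by duality. For a symmetric $3$-tensor $X$, the function $X[\ts,\ts,\ts]-3X[\Gamma,\ts]$ has gradient $3X[\ts\ts^\dagger-\Gamma,\cdot]$, so its variance is also at most $C\|X\|_F^2$. Taking covariances with $u^\dagger s$ shows that the third and fourth cumulant tensors satisfy
\begin{equation}
\|\mathcal K_3[u]\|_F+\|\mathcal K_4[u]\|_F\le C\|u\|.\label{cum}
\end{equation}
Moving $\mu$ in direction $u$ is a linear tilt by $\Gamma^{-1}u$. Hence $\nabla\theta=\Gamma^{-1}-J$ and
\[
\partial_u\Gamma=\mathcal K_3[\Gamma^{-1}u],\qquad\partial_u\mathcal K_3=\mathcal K_4[\Gamma^{-1}u],\qquad\nabla^2\theta_i=-\Gamma^{-1}\mathcal K_3[\Gamma^{-1}e_i]\Gamma^{-1}.
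\]
Now move $J$ in direction $X$ and put $Q=\frac12\ts^\dagger X\ts$. The constraint $\Et\ts=0$ gives $\partial\theta=\Gamma^{-1}\Et[\ts Q]$, and so
\begin{equation}
\partial\,\Et F=-\Cov(F,Q)+\Et[F\ts]^\dagger\Gamma^{-1}\Et[\ts Q],\qquad|\partial\,\Et F|\le C\|X\|_F\sqrt{\Var F}.\label{dJ}
\end{equation}
The claims follow from these formulas, (F1) and \eqref{cum}. When a derivative falls on a factor $\Gamma^{\pm1}$ attached to $\mathcal K_3$, it produces a matrix of bounded Frobenius norm, and we apply \eqref{cum} to each of its columns.
\end{proof}

\begin{lemma}\label{bias}
We have $\|\E\Delta(\mu)\|\le CK^{-1/2}$. For functions $\psi_i$ as in Lemma~\ref{stein},
\[
\sum_i\Big(\E\Et\psi_i(\ts_i)-\int\psi_i(t-\mu_i)\tilde q_i(t)\,{\rm d}t\Big)^2\le\frac CK.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: rotations.} For $j,k\in I_\ra$ let $\Omega=e_je_k^\dagger-e_ke_j^\dagger$, and let $\partial_{jk}$ be the derivative along $Oe^{t\Omega}$. By invariance, $\E\partial_{jk}(\cdot)=0$. We have $\partial_{jk}J=J\Omega-\Omega J$, which corresponds in \eqref{dJ} to $Q_k=(J\ts)_j\ts_k-(J\ts)_k\ts_j$. Put $X_\ra=\langle\ts\circ\ts\rangle_\ra$ and $Y_\ra=\langle\ts\circ J\ts\rangle_\ra$. For $C$-Lipschitz $F$ with $\Et F=0$, differentiating only the measure gives
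\begin{equation}
\sum_{k\in I_\ra}\partial_{jk}\Et[F\ts_k]=-n_\ra\Et\big[F\,((J\ts)_jX_\ra-\ts_jY_\ra)\big]+O(1).\label{SD}
\end{equation}
Indeed, by \eqref{dJ} the remainder is
\[
\sum_{k\in I_\ra}\Big(\Et[F\ts_k]\,\Et Q_k+\Et[F\ts_k\ts]^\dagger\Gamma^{-1}\Et[\ts Q_k]\Big).
\]
The first part pairs two vectors of bounded norm. The second pairs two matrices of bounded Frobenius norm, by Lemma~\ref{reg}.

Let $\bar\chi_\ra=\E\Et X_\ra$, $\bar v_\ra=\E\Et Y_\ra/\bar\chi_\ra$ and $\bar\lambda_\ra=1/\bar\chi_\ra-\bar v_\ra$. Integration by parts gives $1-(J\Gamma)_{jj}=\Cov(s_j,U_j'(s_j))\in[\ell,L]\,\Gamma_{jj}$. Hence $\bar\lambda\in[\ell,L]^2$.

Call $Z=O^\dagger Z_0O$ covariant if $Z_0$ is deterministic with bounded norm. For such $Z$, the form $\ts^\dagger Z\ts/K$ has variance $O(1/K)$ under $\Et$. Its $\Et$-mean is $CK^{-1/2}$-Lipschitz in $O$ by \eqref{dJ}, and so has variance $O(K^{-2})$ under $\E$.

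\emph{Step 2: the spectral equation.} For covariant $Z$,
\[
\sum_{j,k\in I_\ra}[(\partial_{jk}Z)\Gamma]_{jk}=n_\ra^2\{\Tr_\ra Z\,\Tr_\ra\Gamma-\Tr_\ra(Z\Gamma)\}+O(K).
\]
Insert this and \eqref{SD} with $F=(Z\ts)_j$ into $\sum_{j,k\in I_\ra}\E\partial_{jk}(Z\Gamma)_{jk}=0$. By the variance bounds, products of normalized quadratic forms factorize up to $O(1/K)$. Dividing by $n_\ra^2\bar\chi_\ra$ gives
\[
\Tr_\ra Z=\E\Tr_\ra\big(Z\Gamma(J+\bar\lambda)\big)+O(1/K).
\]
Multiply by $n_\ra$, sum over $\ra$ and take $Z=(J+\bar\lambda)^{-1}P_\rb$. This yields
\begin{equation}
g_\rb(\bar\lambda)=\bar\chi_\rb+O(1/K).\label{spec}
\end{equation}
In particular, $\bar v_\rb$ is within $O(1/K)$ of $[0,L]$.

\emph{Step 3: the marginals.} Let $\varphi_j$ be deterministic $C$-Lipschitz functions, and put $F_j=\varphi_j(\ts_j)-\Et\varphi_j(\ts_j)$. Since $\Et\ts=0$ for every $J$, subtracting a constant does not change $\Et[\varphi_j(\ts_j)\ts_k]$. So \eqref{SD} gives
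\[
\E\Et\big[F_j((J\ts)_jX_\ra-\ts_jY_\ra)\big]=O(1/K).
\]
We claim that replacing $X_\ra,Y_\ra$ by their total means changes this vector, indexed by $j\in I_\ra$, by $O(K^{-1/2})$ in norm. For a unit vector $u$, the sums $\sum_ju_jF_j(J\ts)_j$ and $\sum_ju_jF_j\ts_j$ have $\Et$-variance $O(1)$ by (F1), and $\Et$-mean $O(\sqrt K)$. By Step~1, their total covariances with $X_\ra$ and $Y_\ra$ are $O(K^{-1/2})$. This proves the claim. Thus the vector with entries $\E\Et[\varphi_j(\ts_j)((J-\bar v)\ts)_j]$ has norm $O(K^{-1/2})$.

Let $\nu_j\propto e^{-V_j}$ with $V_j(t)=U_j(\mu_j+t)+\frac12\bar v_\ra t^2-t\,\E\theta_j$. We have $|V_j'(0)|\le C$ because $\theta_j=\Et U_j'$. Integration by parts in $s_j$ gives
\[
\E\Et[(\varphi_j'-V_j'\varphi_j)(\ts_j)]=\E\Et[\varphi_j(\ts_j)((J-\bar v)\ts)_j]-\Cov_O(\theta_j,\Et\varphi_j(\ts_j)).
\]
The last covariance is $O(1/K)$ by Lemma~\ref{reg} and (F2). Choosing $\varphi_j$ from Lemma~\ref{stein}, we get
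\[
\sum_j\big(\E\Et\psi_j(\ts_j)-\nu_j(\psi_j)\big)^2\le C/K.
\]
With $\psi_j(t)=t$, the means of the $\nu_j$ form a vector of norm $O(K^{-1/2})$. So $\E\theta$ is within $O(K^{-1/2})$ of $(\hat\theta_j(\mu_j,\bar v_\ra))_j$. With $\psi_j(t)=t^2/2$ it then follows that $\bar\chi_\ra=\langle\chi(\mu,\bar v)\rangle_\ra+O(1/K)$. Together with \eqref{spec}, this shows that $(\bar\lambda,\bar v)$ solves \eqref{fix2} up to $O(1/K)$. Lemma~\ref{map} gives $\bar v=v+O(1/K)$, and both claims follow.
\end{proof}

Lemmas~\ref{reg} and~\ref{bias} and (F2) show that all moments of $\|\Delta(\mu)\|$ are bounded. We may also apply Lemma~\ref{bias} to the Gaussian potentials $\Lambda_it^2/2$, for which \eqref{fix2} has the same solution $(\lambda,v)$. This gives
\begin{equation}
\|\E d\|\le CK^{-1/2}.\label{Ed}
\end{equation}
The vector $d$ is $C$-Lipschitz in $J$. Hence all moments of $\|d\|$ are bounded and $\|d\|_\infty=O_P(\sqrt{\ln K/K})$.

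\begin{lemma}\label{fluct}
$\E\|\Delta(\mu)+\gamma\circ d\|^2\le CK^{-1/3}$.
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian vector and $p\in\{1,2\}$. Bessel's inequality for Hermite polynomials gives
\[
\|\E_\xi\nabla^p\Delta(\mu+t\xi)\|_F^2\le p!\,t^{-2p}\,\E_\xi\|\Delta(\mu+t\xi)\|^2.
\]
By Lemmas~\ref{map} and~\ref{reg}, $\|\nabla^p\Delta(\mu+t\xi)-\nabla^p\Delta(\mu)\|_F\le Ct\|\xi\|$. Taking $t=K^{-1/6}$ yields $\E\|\nabla^p\Delta(\mu)\|_F^2\le CK^{2/3}$. With Lemma~\ref{map}(b), this implies
\[
\E\|\Gamma-\Sigma\|_F^2+\E\sum_i\|\nabla^2\theta_i+2\gamma_ie_ie_i^\dagger\|_F^2\le CK^{2/3}.
\]
Now $\nabla_J\theta_i=-\frac12\Gamma(\nabla^2\theta_i)\Gamma$ and $\nabla_Jd_i=-\Sigma e_ie_i^\dagger\Sigma$. Therefore $\E\sum_i\|\nabla_J(\theta_i+\gamma_id_i)\|_F^2\le CK^{2/3}$. Apply (F2), and bound the mean by Lemma~\ref{bias} and \eqref{Ed}.
\end{proof}

The next lemma holds for all tilts at once, including those that depend on $J$.

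\begin{lemma}\label{lin}
Let $\mathcal M(u)$ be the mean of $\ts$ under the pdf proportional to $e^{u^\dagger\ts}\pi_{\mu,J}$, and let $\hat\Sigma=(J+\nabla\vartheta(\mu))^{-1}$. There is a random $\varepsilon=O_P(K^{-1/6})$ such that
\[
\|\mathcal M(u)-\hat\Sigma u\|\le C\|u\|\,\|\hat\Sigma u\|_\infty+\varepsilon(1+\|u\|)\qquad\text{for all }u\in\RR^n.
\]
\end{lemma}
\begin{proof}
Put $F(a)=\|\Delta(\mu+a)-\Delta(\mu)\|$. Lemma~\ref{bias}, (F2) and the Lipschitz bound on $\nabla_J\theta$ give $\E F(a)\le C(1+\|a\|)/\sqrt K$. Also, $F(a)$ is $C$-Lipschitz in $O$. Let $\mathcal N_a=\mathcal N(a,t^2I)$. For small $c$, (F2) shows that
\[
\Xi\triangleq\ln\int e^{cK(F-\E F)^2}{\rm d}\mathcal N_0\ge0\qquad\text{satisfies}\qquad\E e^\Xi\le2.
\]
The variational formula for relative entropy gives, simultaneously for all $a$,
\[
cK\int(F-\E F)^2\,{\rm d}\mathcal N_a\le\Xi+\frac{\|a\|^2}{2t^2}.
\]
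The tensor $\nabla^2\Delta$ is symmetric and $\|\nabla^2\Delta[u]\|_F\le C\|u\|$. So the Laplacian of the vector $\Delta$ has norm at most $C\sqrt K$. By the heat equation, the $\mathcal N_a$-average of $\Delta(\mu+\cdot)$ is within $Ct^2\sqrt K$ of $\Delta(\mu+a)$. Hence $F(a)\le\int F\,{\rm d}\mathcal N_a+Ct^2\sqrt K$. With $t=K^{-1/3}$ we obtain
\[
F(a)\le CK^{-1/6}(1+\|a\|+\sqrt\Xi)\qquad\text{for all }a.
\]
Finally, $\mathcal M$ is the inverse of the $\ell$-strongly monotone map $a\mapsto Ja+\theta(\mu+a,J)-\theta(\mu,J)$. At $a=\hat\Sigma u$ this map differs from $u$ by at most $F(a)+C\|a\|\,\|a\|_\infty$, by Lemma~\ref{map}(c).
\end{proof}

\subsection{The Size and the Unpredictability of the Correction}
\begin{lemma}\label{size}
For $i\in I_\ra$ we have $n_\ra\E d_i^2=2\chi_i^4\mathsf X_{\ra\ra}+O(K^{-1/4})$. Moreover, $\|r\|_\infty\to0$ and $\|r_\rx\|^2-\mathcal E\to0$ in probability.
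\end{lemma}
\begin{proof}
Let $\omega$ have bounded non-negative entries, and consider Gaussian potentials with precisions $\Lambda_k+t\omega_k$. Differentiating their equation \eqref{fix2} at $t=0$ gives $v'=\mathsf R(\langle\omega\chi^2\rangle+\mathsf Av')$, that is,
\begin{equation}
v'_\ra=\sum_\rb\mathsf X_{\ra\rb}\langle\omega\chi^2\rangle_\rb.\label{resp}
\end{equation}
By \eqref{Ed}, $\E\Sigma_{ii}(t)$ and $1/(\Lambda_i+t\omega_i+v_\ra(t))$ differ by $O(K^{-1/2})$. Both have bounded second derivatives. A difference quotient with step $K^{-1/4}$ gives
\begin{equation}
\E\sum_k\omega_k\Sigma_{ik}^2=\chi_i^2(\omega_i+v_\ra')+O(K^{-1/4}).\label{two}
\end{equation}
For distinct $i,k\in I_\ra$, the identities $\partial_{ik}\Sigma=-\Sigma(J\Omega-\Omega J)\Sigma$ and $J\Sigma=I-\Lambda\Sigma$ give
\begin{align*}
\partial_{ik}\Sigma_{ii}&=-2\Sigma_{ik}\{1-(\Lambda_i-\Lambda_k)\Sigma_{ii}\}=-2\Sigma_{ik}\{\chi_i/\chi_k+O(|d_i|)\},\\
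\partial_{ik}\Sigma_{ik}&=\Sigma_{ii}-\Sigma_{kk}+(\Lambda_i-\Lambda_k)(\Sigma_{ii}\Sigma_{kk}+\Sigma_{ik}^2)\\
&=d_i\chi_k/\chi_i-d_k\chi_i/\chi_k+(\Lambda_i-\Lambda_k)(d_id_k+\Sigma_{ik}^2).
\end{align*}
Sums of the $d_k$ with bounded deterministic coefficients are bounded in $L^2$, by \eqref{Ed} and (F2). So the identity $\sum_{k\in I_\ra\setminus i}\E\partial_{ik}(d_i\Sigma_{ik})=0$ becomes
\[
\frac{n_\ra g_\ra}{\chi_i}\E d_i^2=2\chi_i\,\E\sum_{k\in I_\ra\setminus i}\frac{\Sigma_{ik}^2}{\chi_k}+O(K^{-1/2}).
\]
By \eqref{two}, the last expectation is $\chi_i^2\mathsf X_{\ra\ra}g_\ra+O(K^{-1/4})$. This proves the first claim.

Let $\sigma$ be a uniform diagonal sign matrix with determinant one on each block. Replacing $O$ by $O\sigma$ preserves the law of $O$, fixes $\zeta=\gamma\circ d$ and turns $\Sigma$ into $\sigma\Sigma\sigma$. Probabilities for $\sigma$ are at most four times those for independent signs. Hoeffding's inequality therefore gives $\|r\|_\infty=O_P(\|\zeta\|_\infty\sqrt{\ln K})\to0$.

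For the same reason, the off-diagonal part of $\|r_\rx\|^2=\zeta^\dagger\Sigma P_\rx\Sigma\zeta$ has second moment at most $C\|\zeta\|_\infty^2\|\zeta\|^2$ over the signs, and so tends to zero. By \eqref{two}, (F2) and $I+\mathsf{XA}=(I-\mathsf{RA})^{-1}$,
\[
\max_{i\in I_\ra}\left|(\Sigma P_\rx\Sigma)_{ii}-\chi_i^2[(I-\mathsf{RA})^{-1}]_{\ra\rx}\right|\to0
\]
in probability. Finally, $\|P_\ra(\chi\circ\zeta)\|$ is $C$-Lipschitz in $O$. Its square thus concentrates at its mean, which is $\frac12\langle\kappa^2\rangle_\ra\mathsf X_{\ra\ra}+o(1)$.
\end{proof}

\begin{lemma}\label{query}
Suppose that an algorithm knows $\mu$, $D$ and the $U_i$, requests $T$ adaptive products with $O_\rx$, $O_\rz$ or their transposes, and outputs $u$ with $\|u\|\le1$. Then
\[
\big(\E(u^\dagger r)^4\big)^{1/2}\le C\,\frac{T+\ln K}K.
\]
\end{lemma}
\begin{proof}
We have $u^\dagger r=(\gamma\circ\Sigma u)^\dagger d$. Gradient descent computes $\Sigma u$ within $1/K$ using $O(\ln K)$ further products. It therefore suffices to show that $\|u^\dagger d\|_{L^4}\le C\sqrt{(T+1)/K}$. Since $\|d\|$ is bounded in $L^4$, we may assume $T\le\min(K,N)/2$. We also fix the private randomness.

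Let $\mathcal F_t$ be generated by the first $t$ answers. They determine each $O_\ra$ on a subspace. By induction, $O$ is conditionally uniform among the matrices consistent with them, cf.\ \cite{VAMP,Takeuchi}. We may assume that each request is a unit vector orthogonal to the known subspace on its side. The answer $o$ is then uniform on a sphere of dimension at least $cK$.

Put $M_t=\E[d|\mathcal F_t]$. Given $\mathcal F_t$, write $M_{t+1}=\Psi(o)$. A rotation of $o$ towards a unit tangent vector transports the conditional law of $O$. To first order it multiplies $O$ on the right by $e^{\pm\epsilon\Omega}$, where $\Omega=a'a^\dagger-aa'^\dagger$. For a product with $O_\ra^\dagger$, the vector $a$ is the answer and $a'$ is the tangent vector. For a product with $O_\ra$, they are the images of these two vectors under $O_\ra^\dagger$. In both cases $a'$ runs through an orthonormal family as the tangent vector runs through an orthonormal basis. The corresponding derivative of $d_i$ is
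\[
\pm2\{(\Sigma Ja')_i(\Sigma a)_i-(\Sigma Ja)_i(\Sigma a')_i\}.
\]
Summing its square over $a'$ and then over $i$ gives at most $C(\|\Sigma a\|^2+\|\Sigma Ja\|^2)\le C$. By Jensen's inequality, $\|\nabla\Psi\|_F\le C$.

The Poincar\'e inequality in (F2) now gives $\E[\|M_{t+1}-M_t\|^2|\mathcal F_t]\le C/K$. As $\|\Psi-M_t\|$ is $C$-Lipschitz, its conditional fourth moment is at most $C/K^2$. Hilbert-space martingales satisfy Burkholder's inequality $\|M_T-M_0\|_{L^4}^2\le C\sum_t\|M_{t+1}-M_t\|_{L^4}^2$ \cite{Pinelis}. With \eqref{Ed} we obtain $\|M_T\|_{L^4}\le C\sqrt{(T+1)/K}$.

Given $\mathcal F_T$, the vector $u$ is fixed and $u^\dagger d$ is $C$-Lipschitz in $O$. So $\|u^\dagger(d-M_T)\|_{L^4}\le CK^{-1/2}$ by (F2).
\end{proof}

\subsection{The Dependence of the Fixed Point on the Matrix}
We return to the observation model, with law $\mathbb P$, and write $s^\star$ for the true latent vector. Let $\xi$ be an independent standard Gaussian vector, and define $\mu$ by
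\begin{equation}
J\mu+\vartheta(\mu)=\xi/K.\label{pert}
\end{equation}
Then $\|\mu-\eta\|\le C\|\xi\|/K$. In this subsection $\rho$, $v$ and $\lambda$ are evaluated at $\mu$.

The joint density of $(s^\star,y,O)$ depends on $O$ only through $Os^\star$. Changing variables from $\xi$ to $\mu$ multiplies it by a constant times
\[
\exp\left(-\tfrac12K^2\|DO\mu+O\vartheta(\mu)\|^2\right)\det(J+\nabla\vartheta(\mu)).
\]
Let the columns of $V$ be an orthonormal basis, chosen block by block, of the span of the six vectors $P_\ra s^\star$, $P_\ra\mu$, $P_\ra\vartheta(\mu)$. Put $Z=OV$, and let $\mathcal G$ be generated by $(s^\star,y,\mu,Z)$. Given $\mathcal G$, the matrix $O$ has a density $\mathcal L\propto\det(J+\nabla\vartheta(\mu))$ with respect to the uniform law on $\{O:OV=Z\}$.

Define a law $\mathbb Q$ that agrees with $\mathbb P$ on $\mathcal G$ as follows. Draw an independent Haar matrix $O^\circ$. Choose a blockwise rotation $W$, depending only on $V$ and $O^{\circ\dagger}Z$, that maps the first frame to the second and fixes the orthogonal complement of their joint span. Put $O=O^\circ W$. Then $O$ is uniform on $\{OV=Z\}$, so we may take ${\rm d}\mathbb P=\mathcal L\,{\rm d}\mathbb Q$. The function $\ln\mathcal L$ is $C\sqrt K$-Lipschitz in $O$, and (F2) gives
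\begin{equation}
\E_{\mathbb Q}\mathcal L^2\le C.\label{contig}
\end{equation}
Consequently, convergence in probability and boundedness of all moments pass from $\mathbb Q$ to $\mathbb P$. Under $\mathbb Q$ we define $\xi$ by \eqref{pert}. Its norm is $\mathcal G$-measurable and so has the same law as under $\mathbb P$.

A superscript $\circ$ denotes evaluation at $\mu$ and $J^\circ=O^{\circ\dagger}DO^\circ$. Under $\mathbb Q$, Appendices B and C apply to these quantities conditionally on $\mathcal G$. Let $S$ be an orthonormal basis of the joint span above. Then
\begin{equation}
J-J^\circ=AMA^\dagger,\qquad A=(S,\,J^\circ S),\label{rank}
\end{equation}
where $A$ has at most $24$ columns and $M$ is symmetric and bounded. By \eqref{true}, \eqref{pert} and Lemma~\ref{reg},
\begin{equation}
\|m-\mu\|\le C(1+\|\Delta^\circ\|+\|\xi\|/K).\label{crude}
\end{equation}
So $\|m-\mu\|$ has bounded moments under both laws. To refine this we need $V$ to be delocalized.

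\begin{lemma}\label{deloc}
$\|V\|_\infty\to0$ in probability.
\end{lemma}
\begin{proof}
We work under $\mathbb P$ and use the unshifted $U_i,v,\lambda$. Let $\bar e$ be the mean of the LED of $HH^\dagger$, let $\sigma_\rx^2$ be the prior variance, and put $\sigma_\rz^2=\tau+\bar e\sigma_\rx^2$. By invariance, the empirical law of the pairs $(y_j,z_j^\star)$ tends to $f(y|z)\mathcal N(z|0,\sigma_\rz^2)$. That of the $x_i^\star$ tends to $f$.

The entries of $s^\star$ are uniformly sub-Gaussian conditionally on $\|x^\star\|\le C\sqrt K$, and $\E\|s^\star\|_\infty=O(\ln K)$. The scores $U_i'(s_i^\star)$ are sub-Gaussian. On $I_\rz$ this follows from
\[
1=\int f(y|z+t)\,{\rm d}y\ge\int f(y|z)\,e^{-tU'(z)-C_0t^2/2}\,{\rm d}y.
\]
We also have $m=\E[s^\star|y,H]$ and $|\rho_i|\le|U_i'(s_i^\star)|+C(1+|s_i^\star|+|\mu_i|)$. By \eqref{crude}, the vectors $s^\star,\mu,\rho$ therefore have largest entry $O_P(\ln K)$ and norm $O_P(\sqrt K)$.

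Let $\psi$ be smooth with compact support. On $I_\rx$ its argument $y$ is ignored. The block average of $\psi(y_i,s_i)$ is $CK^{-1/2}$-Lipschitz in $s$. Given $(y,O,\xi)$, the vector $s^\star$ is a sample from $\pi_{m,J}$. By (F1), Lemma~\ref{reg}, \eqref{rank} and \eqref{crude}, the value of this average at $s^\star$ is within $o_P(1)$ of its mean under $\pi_{\mu,J^\circ}$. Then (F2), Lemma~\ref{bias} and \eqref{contig} give
\begin{equation}
\frac1{n_\ra}\sum_{i\in I_\ra}\Big(\psi(y_i,s_i^\star)-\int\psi(y_i,t)\tilde q_i(t)\,{\rm d}t\Big)\to0.\label{nish}
\end{equation}

The parameters $(v,\lambda)$ and the empirical laws $\nu_\ra$ of $(y_i,\rho_i)$ are tight. Consider any limit in distribution. The diagonal blocks of $G$ are
\begin{equation}
G_{\rx\rx}=\Big(\lambda_\rx+\frac{\lambda_\rz}{1+\tau\lambda_\rz}H^\dagger H\Big)^{-1},\qquad
G_{\rz\rz}=\Big(\lambda_\rz+\big(\tau+HH^\dagger/\lambda_\rx\big)^{-1}\Big)^{-1},\label{blocks}
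\end{equation}
so $v_\rz\ge c$. The tilted pdf, its normalizer $\mathcal Z(y,\rho)$ and its moments are thus continuous in $(y,\rho,v)$. In the limit, \eqref{nish} says that almost surely, for almost every $y$,
\[
\int\frac{e^{\rho t}}{\mathcal Z(y,\rho)}\,\nu_\ra({\rm d}\rho|y)\propto e^{\varsigma_\ra t^2/2},\qquad\varsigma_\rx=v_\rx,\quad\varsigma_\rz=v_\rz-\sigma_\rz^{-2}.
\]
By uniqueness of Laplace transforms, $\varsigma_\ra\ge0$ and $\nu_\ra$ is the law of the scalar channel
\begin{equation}
\rho\sim\mathcal N(\varsigma_\ra s,\varsigma_\ra)\text{ given }(y,s),\qquad\mu=\E[s|y,\rho].\label{channel}
\end{equation}
Here $(y,s)$ has the limiting law found in the first paragraph.

We next show that this channel is non-degenerate.
\begin{itemize}
\item $\lambda_\rz>0$. If $\ln f(y|\cdot)$ were affine for almost every $y$, normalization would force its slope to vanish, contrary to (iii). For non-affine $\ln f(y|\cdot)$, the identity $1=v_\rz\chi+\Cov(s,U'(s))$ gives $\chi<1/v_\rz$.
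\item $\varsigma_\rx>0$. This follows from $\lambda_\rz>0$, \eqref{blocks} and (i).
\item $\varsigma_\rz>0$. Comparison with the best linear estimator gives $1/\lambda_\rx\le\sigma_\rx^2$. Equality requires $\mu$ to be linear in $\rho$, hence a Gaussian prior. Jensen's inequality in \eqref{blocks} gives $1/v_\rz\le\tau+\bar e/\lambda_\rx$, strictly unless the LED of $HH^\dagger$ is a point mass. Now use (iv).
\end{itemize}
Under $\nu_\rz$ the functions $\rho$ and $\mu$ are linearly independent. Otherwise $\mu=\E[s|\rho]$, which gives $\langle\chi\rangle_\rz=1/v_\rz$ and $\lambda_\rz=0$. Under $\nu_\rx$ they are linearly independent unless the prior is Gaussian. In that case $P_\rx\mu$ is an exact multiple of $P_\rx\rho$ for every $K$, and we omit it.

The smallest eigenvalue of a second-moment matrix is lower semicontinuous under weak convergence. So the Gram matrix of the retained vectors $P_\ra\rho/\sqrt K$, $P_\ra\mu/\sqrt K$ has an inverse of size $O_P(1)$. By (F1) for the posterior and \eqref{crude}, $\|P_\ra(s^\star-\mu)\|^2\ge cK$ with probability tending to one. The inner products of $P_\ra(s^\star-\mu)$ with $\rho$ and $\mu$ are $O_P(\sqrt K)$. Since $\vartheta=\rho-v\mu$, these vectors span the columns of $V$. Hence $\|V\|_\infty=O_P(\ln K/\sqrt K)$.
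\end{proof}

The last lemma removes the finite-rank perturbation \eqref{rank}.

\begin{lemma}\label{finite}
For each $K$ let $\pi$ be a pdf on $\RR^n$ with mean $a$. Let $A$ be an $n\times k$ matrix and $M$ a symmetric $k\times k$ matrix, with $k$ fixed and both norms bounded. Put $\psi(s)=\exp(-\frac12s^\dagger AMA^\dagger s)$, and let $a(t)$ be the mean of the pdf proportional to $e^{t^\dagger A^\dagger s}\pi$. Suppose that $\pi$ and $\psi\pi$ are $\ell$-strongly log-concave, that $A^\dagger a\to0$, and that $\|a(t)+a(-t)-2a\|\to0$ for every $t\in\RR^k$. Then the mean of the pdf proportional to $\psi\pi$ is within $o(1)$ of $a$.
\end{lemma}
\begin{proof}
Let $Y=A^\dagger s$, and let $\E_p$ refer to the pdf proportional to $\psi^p\pi$. For $0\le p\le1+c$ this pdf is $\ell/2$-strongly log-concave. By (F1),
\[
\|\partial_p\E_pY\|\le C(1+\|\E_pY\|),\qquad|\partial_p\ln\E_0\psi^p|\le C(1+\|\E_pY\|^2).
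\]
Gronwall's inequality gives $\E_0\psi\ge c$ and $\E_0\psi^{1+c}\le C$.

Take any unit vectors $u$ and put $X=u^\dagger(s-a)$. Under $\pi$ the pairs $(X,Y)$ are uniformly sub-Gaussian. Pass to a subsequence along which they converge in law and $M$ converges. By hypothesis, in the limit both $\nabla\ln\E e^{t^\dagger Y}$ and $\E[Xe^{t^\dagger Y}]/\E e^{t^\dagger Y}$ are odd in $t$. So $\E[Xe^{t^\dagger Y}]$ is odd, and hence so is the signed measure $\E[X;Y\in\cdot\,]$. As $\psi$ is an even function of $Y$, the limit satisfies $\E[X\psi]=0$. Uniform integrability gives $\E_1X\to0$.
\end{proof}

\subsection{Derivation of the Main Results}
\begin{proof}[Proof of Theorem~\ref{price}]
We work under $\mathbb Q$. The columns of $A$, and of the matrix $B$ in Lemma~\ref{map}, have bounded norms. They can be computed from $\mathcal G$ with boundedly many products with $O^\circ$ and its transpose. Lemma~\ref{query} gives
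\begin{equation}
A^\dagger r^\circ\to0,\qquad B^\dagger r^\circ\to0\label{orth}
\end{equation}
in probability. We also claim that
\begin{equation}
\|\Sigma^\circ A\|_\infty+\|\Sigma^\circ B\|_\infty\to0\label{flat}
\end{equation}
in probability. With probability tending to one, $V$ and $O^{\circ\dagger}Z$ are nearly orthogonal. The columns of $A$ are then bounded combinations of those of $V$, $J^\circ V$, $O^{\circ\dagger}Z$ and $J^\circ O^{\circ\dagger}Z$. Multiply any of these four matrices, or $B$, by $\Sigma^\circ$. Each entry of the product is $C$-Lipschitz in $O^\circ$, so all entries are within $O_P(\sqrt{\ln K/K})$ of their means given $\mathcal G$. By the sign symmetry used in Lemma~\ref{size}, the conditional means of $\Sigma^\circ$ and $\Sigma^\circ J^\circ$ are diagonal, and those of $\Sigma^\circ O^{\circ\dagger}$ and $\Sigma^\circ J^\circ O^{\circ\dagger}$ vanish. Now \eqref{flat} follows from Lemma~\ref{deloc} and $\|B\|_\infty\le CK^{-1/2}$.

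The resolvent identity gives $\hat\Sigma^\circ=\Sigma^\circ+\Sigma^\circ B\mathsf C'B^\dagger\Sigma^\circ$ with bounded $\mathsf C'$. Hence $\|\hat\Sigma^\circ A\|_\infty\to0$ and $\hat\Sigma^\circ(\gamma\circ d^\circ)=r^\circ+o_P(1)$ in norm.

By \eqref{pert}, the posterior is proportional to
\[
\exp\big(-\tfrac12\ts^\dagger AMA^\dagger\ts\big)\,e^{u^\dagger\ts}\,\pi_{\mu,J^\circ},\qquad u=-\Delta^\circ-\xi/K.
\]
Lemma~\ref{fluct} gives $u=\gamma\circ d^\circ+o_P(1)$. By Lemmas~\ref{lin} and~\ref{size},
\[
\mathcal M^\circ(u+At)=r^\circ+\hat\Sigma^\circ At+o_P(1),
\]
uniformly for bounded $t$. Together with \eqref{orth}, this verifies the hypotheses of Lemma~\ref{finite} in the variable $\ts$, along almost surely convergent subsequences. Therefore $\|m-\mu-r^\circ\|\to0$ in probability. All moments of this norm are bounded by \eqref{crude}, so \eqref{contig} gives
\begin{equation}
\E_{\mathbb P}\|m-\mu-r^\circ\|^2\to0.\label{main}
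\end{equation}

It remains to replace $(\mu,J^\circ)$ by $(\eta,J)$. At the point $\mu$, we have $(\Lambda+J)^{-1}-\Sigma^\circ=\Sigma^\circ AM'A^\dagger\Sigma^\circ$ with bounded $M'$. The diagonal of this matrix has vanishing Euclidean norm by \eqref{flat}. Its product with $\gamma\circ d^\circ$ vanishes by \eqref{orth}. Moving from $\mu$ to $\eta$ changes $\Lambda,\Sigma,\chi,\gamma,\mathcal E$ by at most $C\|\mu-\eta\|$ in Frobenius norm. So $r-r^\circ\to0$ in probability, and also in $L^2(\mathbb P)$ because all moments are bounded. Both claims now follow from \eqref{main} and Lemma~\ref{size}.

The statements about mean square errors follow from the identity
\begin{equation}
\E\|\hat x-x\|^2={\rm mmse}+\E\|\hat x-m_\rx\|^2,\label{pyth}
\end{equation}
which holds for every estimator based on $(y,H)$ and private randomness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{opt}]
Let $e=\hat x-\mu_\rx$ and $u=(e/\|e\|,0)$, with $u=0$ if $e=0$. An algorithm that knows $\mathcal G$ finds $W$ with at most six products with $O^{\circ\dagger}$. It can then simulate each product with $H$ or $H^\dagger$ by two products with the blocks of $O^\circ$. So Lemma~\ref{query} applies to $u$ under $\mathbb Q$. By \eqref{contig} and Cauchy--Schwarz,
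\[
\E_{\mathbb P}(u^\dagger r^\circ)^2\le C(T+\ln K)/K.
\]
By \eqref{main}, the same bound holds for $u^\dagger(m-\mu)$, up to a term $o(1)$ that does not depend on the estimator. Next,
\begin{align*}
\|\hat x-m_\rx\|^2&=\|e\|^2-2\|e\|\,u^\dagger(m-\mu)+\|m_\rx-\mu_\rx\|^2\\
&\ge\tfrac34\|e\|^2-4\big(u^\dagger(m-\mu)\big)^2+\|m_\rx-\mu_\rx\|^2.
\end{align*}
Also, $\frac34\|e\|^2\ge\frac12\|\hat x-\eta_\rx\|^2-C\|\mu-\eta\|^2$. Taking expectations and using Theorem~\ref{price} and \eqref{pyth} gives \eqref{lower}.

For the last statement, run gradient descent on \eqref{tap} from zero. Each step needs one product with $H$ and one with $H^\dagger$, and reduces the error by a fixed factor. Since $\E\|\eta\|^2=O(K)$, it suffices to take $O(\log K)$ steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pos}]
The upper bound follows from \eqref{AT}. Let $\mathsf A_0=\diag(g_\ra^2)$, so that $\mathsf A_0\le\mathsf A$ entrywise. With $\mathsf A_0$ in place of $\mathsf A$, the matrix $\mathsf X$ equals
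\[
\mathsf X_0=\mathsf A_0^{-1}(\mathsf M-\mathsf A_0)\mathsf A_0^{-1}.
\]
Its entries are non-negative. Indeed, $\mathsf M_{\ra\ra}-g_\ra^2$ is the variance of the eigenvalues of $G_{\ra\ra}$, and $\mathsf M_{\rz\rx}=\|G_{\rz\rx}\|_F^2/N\ge c\|H\|_F^2/N\ge c$. Along the segment from $\mathsf A_0$ to $\mathsf A$, the bound \eqref{AT} holds and ${\rm d}\mathsf X=\mathsf X({\rm d}\mathsf A)\mathsf X$. So $\mathsf X\ge\mathsf X_0$ entrywise. Since $(I-\mathsf{RA})^{-1}=I+\mathsf{XA}$,
\[
\mathcal E\ge c\sum_\ra\langle\kappa^2\rangle_\ra(\mathsf M_{\ra\ra}-g_\ra^2)\ge0.
\]
Consider any limit as in the proof of Lemma~\ref{deloc}. Take $\ra=\rx$ in case (a) and $\ra=\rz$ in case (b). The variance factor is positive by \eqref{blocks} and $\lambda_\rz>0$. By \eqref{channel}, $\rho$ has a positive density given $y$. So $\langle\kappa^2\rangle_\ra$ can vanish in the limit only if $\kappa=\partial_\rho^3\ln\mathcal Z(y,\rho)$ vanishes identically for almost every $y$. The tilted pdfs would then be Gaussian, which is excluded in the respective case. Hence $\liminf\E\,\mathcal E>0$.
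\end{proof}

\begin{thebibliography}{99}
\bibitem{Minka} T.~P. Minka, ``Expectation propagation for approximate Bayesian inference,'' in \emph{Proc. UAI}, 2001.
\bibitem{Adatap} M.~Opper and O.~Winther, ``Adaptive and self-averaging Thouless-Anderson-Palmer mean-field theory for probabilistic modeling,'' \emph{Phys. Rev. E}, vol.~64, 056131, 2001.
\bibitem{SAEP} B.~\c{C}akmak, M.~Opper, B.~H. Fleury, and O.~Winther, ``Self-averaging expectation propagation,'' arXiv:1608.06602, 2016.
\bibitem{EC} M.~Opper and O.~Winther, ``Expectation consistent approximate inference,'' \emph{J. Mach. Learn. Res.}, vol.~6, 2005.
\bibitem{OAMP} J.~Ma and L.~Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.
\bibitem{VAMP} S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Takeuchi} K.~Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
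\bibitem{GVAMP} P.~Schniter, S.~Rangan, and A.~K. Fletcher, ``Vector approximate message passing for the generalized linear model,'' in \emph{Proc. Asilomar Conf.}, 2016.
\bibitem{CO} B.~\c{C}akmak and M.~Opper, ``Expectation propagation for approximate inference: Free probability framework,'' arXiv:1801.05411, 2018.
\bibitem{LFSW} Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{FLS} Z.~Fan, Y.~Li, and S.~Sen, ``TAP equations for orthogonally invariant spin glasses at high temperature,'' arXiv:2202.09325, 2022.
\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{MW} A.~Montanari and Y.~Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101, 2022.
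\bibitem{SS} M.~S\'aenz and P.~Sur, ``Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out,'' arXiv:2601.00091, 2026.
\bibitem{DB} G.~P. Dehaene and S.~Barthelm\'e, ``Bounding errors of expectation-propagation,'' arXiv:1601.02387, 2016.
\bibitem{OPW} M.~Opper, U.~Paquet, and O.~Winther, ``Perturbative corrections for approximate inference in Gaussian latent variable models,'' \emph{J. Mach. Learn. Res.}, vol.~14, 2013.
\bibitem{Plefka} T.~Plefka, ``Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model,'' \emph{J. Phys. A}, vol.~15, 1982.
\bibitem{PV} L.~Pastur and V.~Vasilchuk, ``On the law of addition of random matrices,'' \emph{Commun. Math. Phys.}, vol.~214, 2000.
\bibitem{Catoni} O.~Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.
\bibitem{FMM} Z.~Fan, S.~Mei, and A.~Montanari, ``TAP free energy, spin glasses and variational inference,'' \emph{Ann. Probab.}, vol.~49, 2021.
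\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, and B.~Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
\bibitem{Amsel} N.~Amsel, T.~Chen, F.~Duman~Keles, D.~Halikias, C.~Musco, and C.~Musco, ``Fixed-sparsity matrix approximation from matrix-vector products,'' arXiv:2402.09379, 2024.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Meckes} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey, ``The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems,'' \emph{J. Funct. Anal.}, vol.~214, 2004.
\bibitem{Pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.
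\end{thebibliography}
\end{document}
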